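# How much negative generation can event-triggered economic dispatch demand? The exponent (2 − √2)/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** The event-triggered dispatch algorithm of Jin, Qiu and Weng balances supply and demand at every iteration, but it may do so by assigning negative outputs to some generators. This paper studies how large this effect can be for quadratic costs on connected undirected networks of $n$ generators. Suppose that one generator initially carries a load that is large relative to the trigger thresholds. For costs of equal curvature, the worst-case ratio of total absolute output to load is $n^{(2-\sqrt2)/4}$, up to logarithmic factors. Unweighted trees of maximum degree three already attain this exponent. For costs with curvature ratio $\kappa$, the exponent falls short of $1/2$ by an amount of exact order $\kappa^{-1/4}$. Under a degree-based step-size bound, this amount is determined within a factor $1.7$ for every $\kappa$.

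**Keywords:** Economic dispatch problem; Event-triggered communication; Transient peaking; Bi-Laplacian; Resolvent estimate

## 1. Introduction

The economic dispatch problem (EDP) asks for the cheapest way to share a load among generators. Distributed algorithms that preserve the power balance at every iteration are attractive, because their intermediate allocations can be used before convergence. Balance alone does not keep individual outputs within their limits, as noted for instance in [5]. It is therefore useful to know how far a balanced trajectory can stray.

For the center-free gradient iteration [14] with quadratic costs and a small step, the error is multiplied by a column-stochastic matrix, so its $\ell^1$ norm never grows. Building on [4], Jin, Qiu and Weng [9] proposed an event-triggered algorithm with two exchanged variables and proved exponential convergence. Their algorithm applies the Laplacian $L$ twice per iteration, and it starts with the whole load at one generator. These two features suggest a question: *how much negative generation can it request on the way to the optimum?* A Euclidean estimate gives at most order $\sqrt n$ times the load.

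The closest results come from operator theory. Gregorio and Mugnolo [7] showed that, on a connected unweighted graph, $e^{-tL^2}$ is positive or $\ell^\infty$-contractive only if the graph is complete. The optimal sector containing the $L^p$ numerical range of a symmetric Markov generator was found in [1,10]. Proofs by reduction to two points are given in [8], and the associated functional calculus in [3]. For equal costs in continuous time, this sector and a contour integral already imply an upper bound with exponent $(2-\sqrt2)/4+o(1)$. For unequal costs, however, the iteration matrix is not a function of $L$, and this calculus does not apply. The effect of volume growth on $\ell^p$ spectra and complex-time heat kernels of infinite graphs is studied in [2,11]. Loss of stability in large consensus networks is studied in [12]. We know of no earlier determination of the growth in $n$ considered here, even for $e^{-tL^2}$.

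The contributions are as follows.

1. For equal curvatures and the whole step-size range of [9], the worst-case peak is $n^{(2-\sqrt2)/4}$ up to logarithmic factors. The exponent is attained on weighted paths and on unweighted trees of maximum degree three.
2. For curvature ratio $\kappa$, the Euclidean exponent $1/2$ is improved by an explicit amount of order $\kappa^{-1/4}$. Weighted examples show that this order is optimal.

Section 2 gives the preliminaries and formulates the problem. Section 3 proves the upper and lower bounds. Section 4 evaluates the exponents, and Section 5 concludes.

*Notation:* $\|\cdot\|_p$ denotes the $\ell^p$ norm on $\mathbf C^n$ and the induced matrix norm; $|\cdot|$ is the Euclidean norm on $\mathbf C$ or $\mathbf C^2$; $\mathrm i=\sqrt{-1}$; $\mathbf 1$ is the all-ones vector and $\mathbf e_j$ is the $j$th unit vector; $K$ is a positive absolute constant that may change between occurrences. We write
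$$\rho=\frac{2-\sqrt2}{4}=0.1464\ldots,\qquad \Delta(\kappa)=\frac{1}{\sqrt2\,(\kappa^{1/4}+\kappa^{-1/4})},$$
so that $\rho=\frac12-\Delta(1)$.

## 2. Preliminaries and problem formulation

### 2.1. Algebraic graph theory

The network has nodes $1,\dots,n$ and weights $a_{ij}=a_{ji}\ge0$, with $a_{ii}=0$. Its Laplacian is $(Lf)_i=\sum_j a_{ij}(f_i-f_j)$. Let $d=\max_i\sum_ja_{ij}$, and let $\lambda_{\max}$ be the largest eigenvalue of $L$. Then $d\le\lambda_{\max}\le2d=\|L\|_1$. For $p=2/(1+c)$ with $0\le c\le1$, the Riesz–Thorin theorem gives
$$\|L\|_p\le(2d)^c\lambda_{\max}^{1-c}\le\min\{2d,\ 2^c\lambda_{\max}\}.\tag{1}$$

### 2.2. Useful lemmas

The first lemma is known; see [6] for a better constant. We include its short proof.

**Lemma 1.** *Let $T$ be a matrix of spectral radius at most one. If $|z-1|\,\|(zI-T)^{-1}\|_p\le R$ for all $|z|>1$, then $\|T^k\|_p\le2R^2$ for all $k\ge0$.*

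**Proof.** For $r>1$,
$$(k+1)T^k=\frac1{2\pi\mathrm i}\oint_{|z|=r}z^{k+1}(zI-T)^{-2}\,dz.$$
The mean of $|z-1|^{-2}$ on this circle is $1/(r^2-1)$. Hence the right side has norm at most $R^2r^{k+2}/(r^2-1)$. Take $r^2=1+1/(k+1)$, for which $r^{k+2}\le2$. ∎

Give $\mathbf C^2$ the real inner product $\langle(v,w),(v',w')\rangle=\operatorname{Re}(v\bar v'+w\bar w')$. The map $J(v,w)=(\mathrm iw,\mathrm iv)$ is a skew-symmetric isometry. The case $\delta=0$ of the next lemma is a vector form of the sector inequality in [8,10]. The quadratic smallness of $\chi$ will allow steps of fixed size.

**Lemma 2.** *Let $0<c\le1/\sqrt2$, $p=2/(1+c)$, $t\ge0$, and suppose $\delta=c^2(1+t^2)-1\ge0$. Put $\Phi(u)=|u|^{p-2}(u-tJu)$, with $\Phi(0)=0$. Then, for all $u,u'\in\mathbf C^2$,*
$$\langle u-u',\Phi(u)-\Phi(u')\rangle\ge-\chi(\delta)\big(|u|^p+|u'|^p\big),\qquad \chi(\delta)=\sqrt{1+\frac{3\delta^2}{2+5\delta}}-1.\tag{2}$$

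**Proof.** By continuity and homogeneity, assume $|u|=e^{s/p}$ and $|u'|=e^{-s/p}$. Then
$$\langle u,\Phi(u)\rangle+\langle u',\Phi(u')\rangle=|u|^p+|u'|^p=2\cosh s.$$
Put $a=\langle u',u\rangle$ and $b=\langle u',Ju\rangle$. Since $u$ and $Ju$ are orthogonal and have equal length, $a^2+b^2\le1$. Therefore
$$\langle u',\Phi(u)\rangle+\langle u,\Phi(u')\rangle=2a\cosh cs+2tb\sinh cs\le2\sqrt{1+(1+\delta)c^{-2}\sinh^2cs}.$$
Next,
$$c^{-2}\sinh^2cs\le\cosh(\sqrt2s)-1\le\sinh^2s-\tfrac23(\cosh s-1)^2.$$
The first inequality follows from monotonicity in $c$. In the second, the coefficient of $s^{2j}/(2j)!$ in the right side minus the left side is $(2^j-2)(2^j-4)/6\ge0$ for $j\ge1$. With $\xi=1-1/\cosh s$, we obtain
$$\frac{1+(1+\delta)c^{-2}\sinh^2cs}{\cosh^2s}\le1+2\delta\xi-\frac{2+5\delta}{3}\xi^2\le1+\frac{3\delta^2}{2+5\delta}.$$
This proves (2). ∎

### 2.3. Problem formulation

The EDP is
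$$\min\sum_{i=1}^nC_i(P_i)\quad\text{s.t.}\quad\sum_{i=1}^nP_i=P_D,\qquad C_i(P_i)=\tfrac12h_iP_i^2+\beta_iP_i+\gamma_i.\tag{3}$$
Let $H=\operatorname{diag}(h_i)$. At the optimum $P^*$, all marginal costs equal a common value $\lambda^*$.

**Assumption 1.** The curvatures satisfy $0<\sigma\le h_i\le\Theta$. We put $\kappa=\Theta/\sigma$.

**Assumption 2.** The graph is undirected and connected.

**Assumption 3.** The step size $\varepsilon>0$ satisfies $\varepsilon\Theta\lambda_{\max}^2\le1/2$.

Assumption 3 contains the range $\varepsilon<1/(1+2\Theta\lambda_{\max}^2)$ of [9, Theorem 1]. Replacing $\lambda_{\max}$ by its standard bound $2d$ gives the stronger, degree-based condition
$$\varepsilon\Theta d^2\le1/8.\tag{4}$$

### 2.4. Event-triggered communication mechanism

The algorithm of [9] is
$$y(k+1)=y(k)+\varepsilon L\hat x(k),\qquad P(k)=P(0)-L\hat y(k),\qquad x_i(k)=C_i'(P_i(k)),\tag{5}$$
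where $y(0)=\hat y(0)=0$ and $\mathbf 1^TP(0)=P_D$. A hat denotes the last broadcast value. A node broadcasts when its error exceeds a geometrically decreasing threshold. We use only the consequence that
$$\|\hat x(k)-x(k)\|_\infty\le\theta_x,\qquad\|\hat y(k)-y(k)\|_\infty\le\theta_y$$
for constants $\theta_x,\theta_y$. Define
$$A=\varepsilon L^2H,\qquad T=I-A,\qquad\Gamma=\sup_{k\ge0}\|T^k\|_1.$$
We call $\Gamma$ the *peaking factor*. The matrix $H^{1/2}AH^{-1/2}$ is symmetric with spectrum in $[0,1/2]$, so $1\le\Gamma\le\sqrt{\kappa n}$.

**Proposition 1.** *Under Assumptions 1–3, fix the network, costs, step size and thresholds. Let $P^{(j)}(k)$ be the trajectory of (5) starting from $P_D\mathbf e_j$. Then*
$$\lim_{P_D\to\infty}\ \max_j\ \sup_k\frac{\|P^{(j)}(k)\|_1}{P_D}=\Gamma.$$
*In the same limit, the largest total negative generation is $(\Gamma-1)/2$ times the load.*

**Proof.** Put $Q(k)=P(0)-Ly(k)-P^*$. Since $x=H(P-P^*)+\lambda^*\mathbf 1$, we have
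$$Q(k+1)=TQ(k)+Ag(k),\qquad g=L(\hat y-y)-H^{-1}(\hat x-x).$$
Here $\|g(k)\|_\infty\le2d\theta_y+\theta_x/\sigma$. Each of the $n-1$ positive eigenvalues $a$ of $A$ satisfies $\sum_{k\ge0}a(1-a)^k=1$. Thus $\sum_k\|T^kA\|_2\le\sqrt\kappa\,(n-1)$. Using $P-P^*=Q-L(\hat y-y)$, we get
$$\|P(k)-P^*-T^k(P(0)-P^*)\|_1\le\sqrt\kappa\,n^2(2d\theta_y+\theta_x/\sigma).$$
Moreover, $P^*=P_D\pi+P^\circ$, where $\pi_i=h_i^{-1}/\sum_jh_j^{-1}$ and $P^\circ$ does not depend on $P_D$. Since $T\pi=\pi$, the difference $P^{(j)}(k)-P_DT^k\mathbf e_j$ is bounded uniformly in $k$ and $P_D$. This proves the limit. The last claim follows from $\mathbf 1^TP(k)=P_D$. ∎

## 3. Peaking analysis

### 3.1. Upper bounds

**Theorem 1.** *Let Assumptions 1–3 hold and let $n\ge3$.*

*(a) One has $\Gamma\le K\kappa^2\,n^{1/2-2\Delta(\kappa)/3}$.*

*(b) If, in addition, $\kappa=1$ or (4) holds, then $\Gamma\le K\kappa^2\,n^{1/2-\Delta(\kappa)}(\ln n)^2$.*

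**Proof.** We rewrite the fourth-order resolvent equation as a second-order system in $\mathbf C^2$. The curvatures then occur only in node terms, and Lemma 2 controls the edge terms. Put
$$M=\sqrt\kappa,\qquad c_*=2\Delta(\kappa)=\frac{\sqrt{2M}}{1+M},$$
so that $1/(2M)\le c_*^2\le1/2$. Let $0<c<c_*$ and $p=2/(1+c)$.

*Step 1: Reduction to the unit circle.* Up to conjugation, every $z\ne1$ on the unit circle can be written as $z=1-\zeta$, where
$$\zeta=2qe^{2\mathrm i\psi},\qquad q=\cos2\psi\in(0,1],\qquad0\le\psi<\pi/4.$$
Let $R(q)=|\zeta|\,\|(A-\zeta I)^{-1}\|_p$. The matrix $T$ is diagonalizable with spectrum in $[1/2,1]$. Hence $(z-1)(zI-T)^{-1}$ is holomorphic on $|z|\ge1$, including at $1$ and at infinity. The maximum principle, Lemma 1 and Hölder's inequality give
$$\Gamma\le2n^{(1-c)/2}\sup_{0<q\le1}R(q)^2.\tag{6}$$
For large $q$, we use the Neumann series:
$$R(q)\le\frac{2q}{2q-\|A\|_p}\qquad\text{if }2q>\|A\|_p.\tag{7}$$
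By (1), $\|A\|_p\le4^c/2$. Under (4), $\|A\|_p\le1/2$.

*Step 2: The second-order system.* Let $(A-\zeta I)\varphi=f$. Define
$$m_i=\frac{\Theta}{Mh_i}\in[1/M,M],\qquad r=\sqrt{\frac{2qM}{\varepsilon\Theta}},\qquad\lambda=re^{\mathrm i\psi}.$$
Put $v_i=\varphi_i/m_i$, $w=Lv/\lambda$ and $u_i=(v_i,w_i)$. Then
$$(Lu)_i=\lambda\,(w_i,\ m_iv_i+f_i/\zeta).\tag{8}$$
Choose $t$ as in Lemma 2, and write $\|u\|_p^p=\sum_i|u_i|^p$. Multiplying (2) by $a_{ij}$ and summing over edges gives
$$\sum_i\langle(Lu)_i,\Phi(u_i)\rangle\ge-d\chi(\delta)\|u\|_p^p.\tag{9}$$
At a single node, with $G_m=(1+m^2+2mq)^{1/2}$,
$$\begin{aligned}\langle\lambda(w,mv),u-tJu\rangle&=\operatorname{Re}\big((\lambda+m\bar\lambda)w\bar v\big)-rt\sin\psi\,(|w|^2+m|v|^2)\\&\le rG_m|v||w|-rt\sin\psi\,(|w|^2+m|v|^2)\\&\le-r\ell|u|^2.\end{aligned}$$
Here $\ell$ is the minimum, over $m\in[1/M,M]$, of the smallest eigenvalue of
$$B_m=\begin{pmatrix}t\sin\psi&-G_m/2\\-G_m/2&mt\sin\psi\end{pmatrix}.$$
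Insert (8) into (9) and apply Hölder's inequality to the term containing $f$. With $D=r\ell-d\chi(\delta)$, this yields $D\|u\|_p\le r\sqrt{1+t^2}\,\|f\|_p/|\zeta|$. Since $\|\varphi\|_p\le M\|u\|_p$,
$$R(q)\le\frac{Mr\sqrt{1+t^2}}{D}\qquad\text{if }D>0.\tag{10}$$

To estimate $\ell$, put $U=c_*^2(1+t^2)(1-q)$. Then
$$\det B_m=\frac m2\Big[(1+t^2)(1-q)-\frac{(1+m)^2}{2m}\Big]\ge\frac{m(U-1)}{2c_*^2},\qquad\operatorname{tr}B_m\le\frac{1+m}{c_*}\sqrt{\frac U2}.$$
The smallest eigenvalue of a positive definite $2\times2$ matrix is at least its determinant divided by its trace. As $m/(1+m)\ge1/(1+M)$,
$$\ell\ge\frac{\sqrt U-1/\sqrt U}{2\sqrt M}\qquad\text{if }U>1.\tag{11}$$

*Step 3: Part (a).* Take $c=2c_*/3$ and $1+t^2=c^{-2}$, so that $\chi(\delta)=0$. For $q\le1/2$ we have $U\ge9/8$, and (10)–(11) give $R(q)\le36\kappa$. For $q\ge1/2$, (7) gives $R(q)\le K$, because $\|A\|_p\le4^{\sqrt2/3}/2<0.97$. Now apply (6).

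*Step 4: Part (b) under (4).* Take $\eta=1/\ln n<1$ and $c=c_*/\sqrt{1+\eta}$. Then $c\ge c_*-\eta/2$, so
$$n^{(1-c)/2}\le e^{1/4}n^{1/2-\Delta(\kappa)}.$$
By (6), it suffices to prove $R(q)\le K\kappa/\eta$.

For $q\le1/2$, choose $1+t^2=(1+q)/((1-q)c^2)\le12M$. Then
$$\delta=\frac{2q}{1-q},\qquad\chi(\delta)\le\frac{3q^2}{1+3q-4q^2},\qquad U=(1+q)(1+\eta)\le3.$$
The derivative of $\sqrt U-1/\sqrt U$ is at least $1/3$ on $[1,3]$. Therefore (11) gives
$$r\ell\ge\sqrt{\frac{q}{2\varepsilon\Theta}}\,\frac{q}{\sqrt{1+q}}+\frac{r\eta}{6\sqrt M}.$$
The first term is at least $d\chi(\delta)$ whenever
$$18\,\varepsilon\Theta d^2\,q(1+q)\le(1+3q-4q^2)^2.\tag{12}$$
In that case $D\ge r\eta/(6\sqrt M)$, and (10) gives $R(q)\le21\kappa/\eta$.

Under (4), inequality (12) holds for all $q\le1/2$, since
$$\tfrac94q(1+q)\le(1+q)^2\le(1+3q-4q^2)^2.$$
For $q\ge1/2$, (7) gives $R(q)\le2$.

*Step 5: Part (b) for $\kappa=1$.* Keep $c$ from Step 4, so that $1/2\le c\le1/\sqrt2$. Assumption 3 gives $\varepsilon\Theta d^2\le1/2$. For $q\le1/6$, inequality (12) still holds, because
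$$9q(1+q)\le(1+2q)^2\le(1+3q-4q^2)^2.$$
For $q\ge0.7$, (7) gives $R(q)\le21$, because $4^{1/\sqrt2}/2<4/3$.

For $1/6\le q\le0.7$, choose $\delta=24$. Then $t\ge7$, $\sqrt{1+t^2}\le10$ and $\chi(\delta)<2.9$. Here $m=1$, so $\ell=t\sin\psi-\cos\psi>1$. Since $r\ge2d\sqrt q$,
$$\frac{r\ell}{d}\ge7\sqrt{2q(1-q)}-\sqrt{2q(1+q)}\ge7\sqrt{2q(1-q)}-\frac{1+3q}{2}.$$
The last function is concave and exceeds $2.93$ at both endpoints. Thus $D\ge r\ell/100$, and (10) gives $R(q)\le1000$. This completes the proof. ∎

### 3.2. Lower bounds

For $\kappa\ge1$, define
$$\vartheta(\kappa)=\frac1{\ln9}\operatorname{arsinh}\left(\frac53\sqrt{\frac{2}{\kappa^{1/2}+\kappa^{-1/2}}}\right).$$

**Theorem 2.** *The following bounds hold for every step size satisfying Assumption 3.*

*(a) For $n\ge3$, the path with weights $a_{j,j+1}=j(j+1)$ and equal curvatures has $\Gamma\ge n^\rho/(K\ln n)$.*

*(b) For every $\alpha<\rho$ and all sufficiently large $n$, some unweighted tree of maximum degree three, with at most $n$ nodes and equal curvatures, has $\Gamma\ge n^\alpha$.*

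*(c) For every $\kappa>1$, every $\alpha<\frac12-\vartheta(\kappa)$ and all sufficiently large $n$, some connected weighted graph with at most $n$ nodes and curvature ratio at most $\kappa$ has $\Gamma\ge n^\alpha$.*

**Proof.** We use the standard principle that unstable approximate eigenvalues force transient growth [13]. Let $\operatorname{Re}\mu<0$ and $z=1-\varepsilon\mu$. Then $|z|-1\ge\varepsilon|\operatorname{Re}\mu|$ and $zI-T^T=\varepsilon(HL^2-\mu I)$. The Neumann series bounds the $\ell^\infty$ norm of the inverse of this matrix by $\Gamma/(|z|-1)$. Hence
$$\Gamma\ge|\operatorname{Re}\mu|\,\|(HL^2-\mu I)^{-1}\|_\infty.\tag{13}$$

For (a) and (b), rescale so that $H=I$. Given $0<a<\rho$, put
$$b=\sqrt{a(1-a)},\qquad s=a+\mathrm ib,\qquad\lambda=s(1-s)=2b^2+\mathrm ib(1-2a).$$
Since $8\rho(1-\rho)=1$,
$$\operatorname{Re}\lambda^2=b^2(8b^2-1)=-8b^2(\rho-a)(1-\rho-a)<0.\tag{14}$$
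We have
$$2\lambda(L^2-\lambda^2I)^{-1}=(L-\lambda I)^{-1}-(L+\lambda I)^{-1}.$$
Also $\|(L+\lambda I)^{-1}\|_\infty\le1/\operatorname{Re}\lambda$, because $e^{-tL}$ is stochastic. Thus (13) gives
$$\Gamma\ge\frac{|\operatorname{Re}\lambda^2|}{2|\lambda|}\Big(\|(L-\lambda I)^{-1}\|_\infty-\frac1{\operatorname{Re}\lambda}\Big).\tag{15}$$
The same inequality holds with any positive multiple of $\lambda$ in place of $\lambda$.

*Case (a): The weighted path.* Since $\Gamma\ge1$, we may assume that $n$ is large. Take $a=\rho-1/\ln n\ge\rho/2$. Define
$$f_1=1,\qquad g_j=\frac1j\sum_{i\le j}f_i,\qquad f_{j+1}=f_j-\frac{\lambda g_j}{j+1}.$$
Then $j(j+1)(f_j-f_{j+1})=\lambda\sum_{i\le j}f_i$, so $Lf=\lambda f$ on the infinite path. Moreover,
$$\binom{f_{j+1}}{g_{j+1}}=\left[I+\frac1{j+1}\begin{pmatrix}0&-\lambda\\1&-1\end{pmatrix}+O(j^{-2})\right]\binom{f_j}{g_j}.$$
The constant matrix has eigenvalues $-s$ and $s-1$. Its eigenbasis is uniformly well conditioned for $a\in[\rho/2,\rho]$. In that basis, step $j$ has norm at most $1-a/(j+1)+Kj^{-2}$. Hence $|g_n|\le Kn^{-a}=Ke\,n^{-\rho}$.

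Put $F_j=f_j+\lambda g_n\,j/(n+1)$. Then $F_{n+1}=F_n$, so the finite and infinite Laplacians agree on $F$ at nodes $1,\dots,n$. The infinite Laplacian maps the sequence $(j)$ to $(-2j)$. Therefore
$$((L-\lambda I)F)_j=-(2+\lambda)\lambda g_n\frac{j}{n+1}.$$
As $|F_1|\ge1/2$, we obtain $\|(L-\lambda I)^{-1}\|_\infty\ge n^\rho/K$. Equations (14) and (15) prove (a).

*Case (b): The unweighted tree.* The construction adds short side paths so that the mass of each branch increases gradually before the branch splits. Fix $\max\{\alpha,0\}<a'<a<\rho$. Let $\Psi(y)=2y/(2-y)$, so that $\Psi'(y)=4/(2-y)^2\in[1,4]$ on $[0,1]$. For a large integer $\Lambda$, put
$$\nu_j=\lfloor\Lambda\Psi(j/\Lambda)\rfloor-\lfloor\Lambda\Psi((j-1)/\Lambda)\rfloor\in\{1,2,3,4\}.$$
A *branch* is a path on nodes $1,\dots,\Lambda$, with a pendant path of $\nu_j-1$ extra nodes at each $j<\Lambda$. Its node $1$ is joined to a parent node, labelled $0$. Attach one branch to a root, and recursively attach two branches to node $\Lambda$ of each branch. All degrees are at most three.

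We solve $Lf=\lambda'f$, where $\lambda'=\lambda/(4\Lambda^2)$, using equal values on branches of the same generation. For large $\Lambda$, the equations on the pendant path at $j$ have a unique solution, with values $f_j(1+O(\Lambda^{-2}))$. Add these equations to the one at $j$ and put $g_j=\Lambda(f_{j+1}-f_j)$. The remaining equations within the branch become
$$f_j=f_0+\frac1\Lambda\sum_{i=0}^{j-1}g_i\quad(j\le\Lambda),\qquad g_j=g_0-\frac{\lambda}{4\Lambda}\sum_{i=1}^{j}\big(\nu_i+O(\Lambda^{-2})\big)f_i\quad(j<\Lambda).$$
The equation at the fork gives the initial data of the next generation:
$$W_\Lambda(f_0,g_0)=\Big(f_\Lambda,\ \tfrac12(g_{\Lambda-1}-\Lambda\lambda'f_\Lambda)\Big).$$

For fixed $(f_0,g_0)$, Gronwall's inequality bounds $f_j$ and $g_j$ uniformly in $\Lambda$. The piecewise linear interpolants of $j/\Lambda\mapsto f_j$ are therefore uniformly Lipschitz. The measures with mass $\nu_j/\Lambda$ at $j/\Lambda$ converge weakly to $\Psi'(y)\,dy$. By the Arzelà–Ascoli theorem and uniqueness for linear differential equations, the interpolants converge to the solution of
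$$\phi''=-\frac{\lambda\phi}{(2-y)^2},\qquad\phi(0)=f_0,\quad\phi'(0)=g_0.$$
The formula for $g_j$ then shows that $g_{\Lambda-1}\to\phi'(1)$. Thus $W_\Lambda$ converges to the map
$$W:(\phi(0),\phi'(0))\mapsto(\phi(1),\phi'(1)/2).$$
The solutions $(2-y)^s$ and $(2-y)^{1-s}$ give eigenvectors of $W$ with eigenvalues $2^{-s}$ and $2^{s-1}$. We can therefore fix $\Lambda$ so that the spectral radius of $W_\Lambda$ is less than $2^{-a'}$.

Start from $(f_0,g_0)=(1,-\Lambda\lambda')$, which satisfies the equation at the root. The resulting solution is $O(2^{-a'N})$ in generation $N$. Keep the first $N$ generations, which contain at most $4\Lambda2^N$ nodes. On this finite tree, $(L-\lambda'I)f$ is supported on the last forks and is $O(2^{-a'N})$, while $\|f\|_\infty\ge1$. By (15), $\Gamma$ is at least a positive constant times $2^{a'N}$ for large $N$. Taking the largest $N$ with $4\Lambda2^N\le n$ proves (b).

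*Case (c): Alternating curvatures.* We may assume $\alpha>0$. By continuity of $\vartheta$, we may also decrease $\kappa$ slightly so that $\sqrt\kappa=b_0/b_1$ for positive integers $b_0,b_1$. Extend $(b_j)$ with period two, and put $S=b_0/b_1+b_1/b_0$.

Layer $j\ge0$ has $9^jb_j$ nodes, each of curvature $b_j/b_{j+1}$. Join layers $j$ and $j+1$ completely, with equal weights summing to $9^{j+1}/10$. Then $d\le1$. On functions that are constant on layers,
$$(Lf)_j=\frac{f_j-0.9f_{j+1}-0.1f_{j-1}}{b_j},\qquad j\ge1.$$
Consider $f_j=(\omega/3)^j\xi_j$, where $\xi$ has period two, and write $0.3(\omega+\omega^{-1})=\mathrm iy$. In layers $j\ge2$, the operator $b_0b_1HL^2$ acts on $(\xi_0,\xi_1)$ as
$$b_0b_1\operatorname{diag}(b_1^{-1},b_0^{-1})\,Y\operatorname{diag}(b_0^{-1},b_1^{-1})\,Y,\qquad Y=\begin{pmatrix}1&-\mathrm iy\\-\mathrm iy&1\end{pmatrix}.$$
With $X=y^2$, the characteristic equation of this matrix is
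$$\nu^2-(2-SX)\nu+(1+X)^2=0.\tag{16}$$

Take $\omega_1=\mathrm i\,9^\tau$, with $\tau$ slightly larger than $\vartheta(\kappa)$ and $\frac12-\tau>\alpha$. Then $y=0.6\sinh(\tau\ln9)$, so $X$ is slightly larger than $2/S$. Hence (16) has a nonreal root $\nu$ with negative real part. Put $\mu=\nu/(b_0b_1)$.

The choice $\omega_2=1/\omega_1$ gives the same $X$. For fixed $\nu$, equation (16) has a second root $X'=-2-S\nu-X$, which is nonreal. Choose a corresponding $\omega_3$ with $|\omega_3|\le1$. Then $\omega_3^2$ is nonreal, whereas $\omega_1^2$ and $\omega_2^2$ are distinct real numbers. The three resulting sequences satisfy $f_{j+2}=(\omega^2/9)f_j$ with different multipliers, so they are linearly independent.

Each sequence solves $HL^2f=\mu f$ in layers $j\ge2$. Some nonzero linear combination also solves the two equations in layers $0$ and $1$. This combination is $O(9^{-(1/2-\tau)j})$. Truncate the graph after layer $N$, leaving $O(9^N)$ nodes. The residual is supported in layers $N-1$ and $N$ and is $O(9^{-(1/2-\tau)N})$, while $\|f\|_\infty$ stays bounded away from zero. By (13), $\Gamma$ is at least a positive constant times $9^{(1/2-\tau)N}$. Taking the largest truncation with at most $n$ nodes proves (c). ∎

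### 3.3. The worst-case exponent

Let $\Gamma_n(\kappa)$ be the supremum of $\Gamma$ over all instances with at most $n$ generators that satisfy Assumptions 1–3 with $\Theta/\sigma\le\kappa$.

**Corollary 1.** *For $n\ge3$,*
$$\frac{n^\rho}{K\ln n}\le\Gamma_n(1)\le Kn^\rho(\ln n)^2.$$
*For each fixed $\kappa\ge1$ and all sufficiently large $n$,*
$$n^{1/2-1.7\Delta(\kappa)}\le\Gamma_n(\kappa)\le K\kappa^2n^{1/2-2\Delta(\kappa)/3}.$$
*If the supremum is restricted to step sizes satisfying (4), the lower bound remains valid and the upper bound improves to $K\kappa^2n^{1/2-\Delta(\kappa)}(\ln n)^2$.*

**Proof.** By Theorems 1 and 2, it remains to show that $\min\{\Delta(1),\vartheta(\kappa)\}<1.7\Delta(\kappa)$. Put $S=\kappa^{1/2}+\kappa^{-1/2}$, so that $\Delta(\kappa)=(2S+4)^{-1/2}$. If $S\le9.5$, then $\Delta(1)/\Delta(\kappa)=\sqrt{S+2}/2<1.7$. If $S\ge9.5$, then $\operatorname{arsinh}x\le x$ gives $\vartheta(\kappa)/\Delta(\kappa)\le1.073\sqrt{2+4/S}<1.7$. ∎

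**Remark 1.** The same factor governs warm starts. With exact communication,
$$x(k)-\lambda^*\mathbf 1=(T^T)^k(x(0)-\lambda^*\mathbf 1).$$
For any sign vector $f$, the initial error $(f-(\pi^Tf)\mathbf 1)/2$ comes from a balanced allocation and has maximum norm at most one. Since $T^T\mathbf 1=\mathbf 1$, the worst amplification of the largest marginal-cost error lies between $(\Gamma-1)/2$ and $\Gamma$.

## 4. Numerical values of the exponents

Table 1 evaluates the formulas in Theorems 1 and 2; no simulation is involved. Lower bounds are rounded down and upper bounds are rounded up.

**Table 1.** Bounds on the worst-case exponent of $n$.

| $\kappa$ | 1 | 35/24 | 4 | $10^2$ | $10^4$ |
|---|---|---|---|---|---|
| Lower bound | 0.1464 | 0.1464 | 0.1464 | 0.1875 | 0.3937 |
| Upper bound under (4) | 0.1465 | 0.1481 | 0.1667 | 0.2968 | 0.4300 |
| Upper bound under Assumption 3 | 0.1465 | 0.2654 | 0.2778 | 0.3645 | 0.4534 |
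| Euclidean estimate | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 |

The value $35/24$ is the curvature ratio of the six generators in [9]. For networks with curvatures in that range and steps satisfying (4), the worst-case exponent is determined to within $0.002$. These statements concern growth as $n\to\infty$. The constants have not been optimized, and the Euclidean estimate is numerically better unless $n$ is very large.

## 5. Conclusion

The algorithm of [9] preserves the power balance, but its transient negative generation has no bound, relative to the load, that is independent of the network size. For equal curvatures the worst-case growth exponent is exactly $(2-\sqrt2)/4$. Smaller steps, tighter triggers and a restriction to unweighted trees of degree three do not lower it. As the curvature ratio grows, the exponent approaches $1/2$ at the rate $\kappa^{-1/4}$. The exact exponent for $\kappa>1$ and the exact logarithmic factor for $\kappa=1$ remain open.

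## References

[1] D. Bakry, Sur l'interpolation complexe des semigroupes de diffusion, Séminaire de Probabilités XXIII, Lecture Notes in Math. 1372, Springer, 1989.

[2] F. Bauer, B. Hua, M. Keller, On the $l^p$ spectrum of Laplacians on graphs, arXiv:1211.6536.

[3] A. Carbonaro, O. Dragičević, Functional calculus for generators of symmetric contraction semigroups, Duke Math. J. 166 (2017); arXiv:1308.1338.

[4] G. Chen, Z.Y. Li, A fixed-time convergent algorithm for distributed convex optimization in multi-agent systems, Automatica 95 (2018) 539–543.

[5] M. Doostmohammadian, S. Pequito, Adding heavy-ball momentum to distributed constrained optimization for energy resource management subject to time-delays and quantization, arXiv:2610.24421.

[6] O. El-Fallah, T. Ransford, Extremal growth of powers of operators satisfying resolvent conditions of Kreiss–Ritt type, J. Funct. Anal. 196 (2002) 135–154.

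[7] F. Gregorio, D. Mugnolo, Bi-Laplacians on graphs and networks, J. Evol. Equ. 20 (2020); arXiv:1712.07370.

[8] M. Haase, P.C. Kunstmann, H. Vogt, On the numerical range of generators of symmetric $L_\infty$-contractive semigroups, Arch. Math. 107 (2016).

[9] R. Jin, H. Qiu, L. Weng, Distributed discrete-time event-triggered algorithm for economic dispatch problem, Pattern Recognit. Lett. 138 (2020) 507–512.

[10] V.A. Liskevich, M.A. Perelmuter, Analyticity of submarkovian semigroups, Proc. Amer. Math. Soc. 123 (1995) 1097–1104.

[11] A.G. Setti, $L^p$ and operator norm estimates for the complex time heat operator on homogeneous trees, Trans. Amer. Math. Soc. 350 (1998) 743–768.

[12] E. Tegling, B. Bamieh, H. Sandberg, Scale fragilities in localized consensus dynamics, arXiv:2203.11708.

[13] L.N. Trefethen, M. Embree, Spectra and Pseudospectra, Princeton University Press, 2005.

[14] L. Xiao, S. Boyd, Optimal scaling of a gradient method for distributed resource allocation, J. Optim. Theory Appl. 129 (2006) 469–488.
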